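\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\dl}{\,\frac{d\lambda}{\lambda}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Square-Root Law and a Sharp Threshold\\ for Unbiased Population-Monotone Apportionment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lottery for apportioning $H$ seats among $n$ states can fill the house exactly, avoid the population paradox in every realization, and give each state its proportional share in expectation. The known lottery with these properties may, however, hand all seats to the smallest state. We ask how close to the proportional shares such a lottery can stay \emph{with probability one}.

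We show that, for every fixed $n\geq 3$, the optimal deviation is $\Theta(\sqrt H)$. Our main result is the upper bound. There is a population-monotone and exactly ex-ante proportional method in which a state with quota $q_i$ always receives $q_i\pm C_n\sqrt{1+q_i}$ seats, where $C_n$ depends only on $n$. We obtain it by truncating a Poisson construction and cancelling the resulting bias on all instances at once.

We then determine how small the states must be to force this deviation. Suppose that a population-monotone method has to be ex-ante proportional only when the house is large and all quotas are at least $\eps$. If $\eps>1/2-1/n$, a deviation independent of $H$ is achievable. If $\eps<1/2-1/n$, no method achieves deviation $o(\sqrt H)$.
\end{abstract}

\section{Introduction}

Seats in a legislature are indivisible, so a state can rarely receive its exact proportional share, known as its \emph{quota}. Two complaints about the necessary rounding recur throughout the history of apportionment. One is bias, as some methods systematically favor large states and others favor small ones. The other is the population paradox, in which a state loses a seat to another state that has grown more slowly. Methods that avoid this paradox are called population-monotone. Under mild assumptions they are the divisor methods \citep{BY}, which include the methods of Jefferson, Webster, and Huntington--Hill.

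Randomization can remove bias completely. \citet{Grimmett} proposed lotteries that are \emph{ex-ante proportional}, meaning that every state receives its quota in expectation. \citet{GPP} showed that this requirement is compatible with population monotonicity of every realization. Their method is a divisor method whose rounding thresholds, or signposts, are the arrival times of independent Poisson processes. Its outcome is distributed as if $H$ citizens were drawn independently and each seat went to the state of one of them. Every apportionment therefore has positive probability, and the deviation from quota can be arbitrarily close to $H$.

\citet{CCSTV} obtained a population-monotone and ex-ante proportional method that always rounds each quota up or down, at the price of a random total number of seats. They asked whether similar guarantees are possible when the house size must be met. Exact quota compliance is out of reach for four or more states \citep{GPP,Varshney}. The question is thus a quantitative one: \emph{how close to the quotas can a population-monotone and ex-ante proportional method be guaranteed to stay?}

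\subsection{Our Contribution and Techniques}

We answer this question up to a constant factor for every fixed number $n\geq3$ of states, and we identify the instances that are responsible for the answer.

In Section~\ref{sec:sqrt}, we show as Theorem~\ref{thm:sqrt} that the optimal deviation is $\Theta(\sqrt H)$, where the constant in the upper bound depends on $n$. We are not aware of any earlier method with deviation $o(H)$. The difficulty is that ex-ante proportionality imposes one equation per instance and state, while population monotonicity ties all instances to the same random signposts. Discarding unlikely signposts, even a tiny fraction of them, disturbs infinitely many equations.

Our construction has three steps. We first truncate the Poisson distributions at a constant number of standard deviations while preserving many of their moments. We then show that the bias of the resulting method decays like a high power of $1/H$, although the truncation itself does not fade as $H$ grows. Finally, we cancel the remaining bias exactly by correlating the signposts of different states. This last step proceeds through the faces of the simplex of population shares, in order of dimension.

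In Section~\ref{sec:threshold}, we keep population monotonicity everywhere but require ex-ante proportionality only for large houses in which every quota is at least $\eps$. Theorem~\ref{thm:threshold} shows that the optimal deviation jumps at
\[
\eps_n=\frac12-\frac1n .
\]
Above this value, a randomly shifted Webster method has deviation less than $3n/2$. Below it, no method has deviation $o(\sqrt H)$, so the restriction does not improve the order of growth in Theorem~\ref{thm:sqrt}. To prove the latter, we show that a method with deviation $o(\sqrt H)$ has signposts whose total rounding error has $n-1$ constant moments. These moments are compatible with non-negative seat numbers only if $\eps\geq\eps_n$.

\subsection{Related Work}

We refer to \citet{BY} for the classical theory. The closest works to ours are those of \citet{GPP} and \citet{CCSTV}. From the former we take the model of randomized methods and the Poisson signposts that our construction modifies. They ask whether their method can be strengthened to satisfy lower or upper quota. Either property bounds the deviation by $n$, so Theorem~\ref{thm:sqrt} excludes both for $n\geq 3$. The latter work uses state-specific shifts that are correlated in pairs, together with a fixed multiplier. The method in Section~\ref{subsec:above} correlates all shifts and lets the multiplier adjust.

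The incompatibility of quota and population monotonicity without symmetry assumptions is due to \citet{GPP} for five states and to \citet{Varshney} for four. A different line of work asks for monotonicity of the distribution of seats rather than of each realization \citep{CGSTV,AMS}, which is compatible with quota.

Several of our tools are known. \citet{Janson} bounds the rounding error of the Webster method and shows that it is asymptotically unbiased for a random house size. The fact that a uniform shift makes a lattice rounding error independent of the input is the principle of dithered quantization \citep{ZF}. Section~\ref{subsec:above} combines these two ideas. Recovering signposts from pairwise comparisons follows \citet{BY}, and Lemma~\ref{lem:divisor}(ii) is a version of the gradient formula for random utility models \citep{McFadden}.

\section{Preliminaries}\label{sec:prelim}

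We write $\NN=\{1,2,\dots\}$, $\NN_0=\NN\cup\{0\}$, $[n]=\{1,\dots,n\}$, $\RR_+=[0,\infty)$, and $\RR_{++}=(0,\infty)$. For a non-negative vector $t$, we let $|t|=\sum_i t_i$ and write $t_S$ for its restriction to a set $S$ of coordinates. Let $\calP=\{\pi\in\RR^n_+:|\pi|=1\}$.

An \emph{instance} is a pair $(p,H)\in\NN^n\times\NN$ of a population vector and a house size. State $i$ has share $\pi_i=p_i/|p|$ and quota $q_i=H\pi_i$. A \emph{solution} $f$ maps every instance to a vector $f(p,H)\in\NN_0^n$ with sum $H$. A \emph{randomized method}, or just a method, is a random solution $F$. We consider the following properties.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Population monotonicity.} A solution $f$ is population-monotone if there are no instances $(p,H),(p',H')$ and states $i\neq j$ such that $p'_i/p'_j\geq p_i/p_j$, $f_i(p',H')<f_i(p,H)$, and $f_j(p',H')>f_j(p,H)$. A method is population-monotone if this holds almost surely.
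\item \textbf{Ex-ante proportionality.} A method is ex-ante proportional on a set of instances if $\EE(F_i(p,H))=q_i$ for each of them and every state $i$.
\item \textbf{Deviation.} A method has deviation at most $D(H)$ on a set of instances if, almost surely, $|F_i(p,H)-q_i|\leq D(H)$ for each of them and every state $i$.
\end{enumerate}
If no set is mentioned, we mean all instances. We fix $n\geq3$ throughout.\footnote{For two states, $F_1=\lfloor q_1+U\rfloor$ with $U$ uniform on $[0,1)$ satisfies (a) and (b) and has deviation less than one.}

Taking $p'=p$ in (a) shows that $f(p,H)\leq f(p,H+1)$. Hence, for fixed $p$, a population-monotone solution awards the seats one after another. For $a\in\NN_0$, we denote the $(a+1)$-th seat of state $i$ by $(i,a)$.

\paragraph{Divisor solutions.} \emph{Signposts} are sequences $0\leq s_i(0)\leq s_i(1)\leq\cdots$ that tend to infinity, one for each state. For $p\in\RR^n_{++}$, the \emph{value} of seat $(i,a)$ is $s_i(a)/p_i$. The \emph{divisor solution} awards seats in increasing order of value, breaking ties lexicographically by $(i,a)$. We denote the $h$-th smallest value by $\lambda_h(p)$ and define
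\[
N_i(t)=\#\{a:s_i(a)\leq t\}\quad (t\in\RR_+),\qquad Z(t)=\sum_{i=1}^nN_i(t_i)\quad(t\in\RR^n_+).
\]
For random signposts, we call $p$ \emph{tie-free} if, almost surely, no two seats of different states have the same positive value. Almost every $p$ is tie-free, since each ratio of two signposts has only countably many atoms.

\begin{lemma}\label{lem:divisor}
\begin{enumerate}[label=(\roman*)]
\item Every divisor solution is population-monotone.
\item Consider random signposts with $\lambda_h>0$ almost surely, and fix $p'\in\RR^n_{++}$. The function
\[
\ell_h(p)=\EE\log\frac{\lambda_h(p)}{\lambda_h(p')}=\int_0^\infty\big(\PP(Z(\lambda p)<h)-\PP(Z(\lambda p')<h)\big)\dl
\]
is Lipschitz in $(\log p_i)_{i\in[n]}$. At every tie-free $p$, the divisor solution gives the $h$-th seat to state $i$ with probability $-p_i\,\partial\ell_h/\partial p_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $(i,a)$ precedes $(j,b)$, it still does so when $p_i/p_j$ weakly increases. This gives (i). The identity in (ii) holds because $Z(\lambda p)<h$ if and only if $\lambda<\lambda_h(p)$. In every realization, $\log\lambda_h$ is $1$-Lipschitz in $(\log p_i)_i$ for the maximum norm. If $p$ is tie-free and $(j,a)$ is the $h$-th seat, then almost surely $\lambda_h=s_j(a)/p_j$ in a neighborhood of $p$. The last claim follows by dominated convergence.
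\end{proof}

\section{The Optimal Deviation from Quota}\label{sec:sqrt}

The following theorem is our main result.

\begin{theorem}\label{thm:sqrt}
For every $n\geq3$, there are a constant $C_n$ and a population-monotone, ex-ante proportional method $F$ for $n$ states such that, almost surely,
\[
|F_i(p,H)-q_i|\leq C_n\sqrt{1+q_i}\qquad\text{for every instance $(p,H)$ and every state $i$.}
\]
Conversely, if a population-monotone, ex-ante proportional method for $n\geq 3$ states has deviation at most $D$ on all instances with house size at most $H$, then $D\geq\sqrt H/4$.
\end{theorem}

\subsection{Connection to Generating Functions}\label{subsec:gf}

We work with formal power series in $z$ and write $w=1-z$. Derivatives and integrals are taken coefficient by coefficient. The Poisson distribution $\Po_t(a)=e^{-t}t^a/a!$ has generating function $e^{-wt}$. The \emph{defect} of a family of random signposts is
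\[
W(\pi)=\int_0^\infty\Big(\EE\, z^{Z(\lambda\pi)}-e^{-w\lambda}\Big)\dl,\qquad\pi\in\calP.
\]
Suppose that the signposts are positive, every $p$ is tie-free, and $W\equiv0$. Summing the first $h$ coefficients of $W$ shows that $\ell_h$ is constant on $\calP\cap\RR^n_{++}$. Since $\lambda_h$ is homogeneous of degree $-1$, the function $\ell_h(p)+\log|p|$ is then constant. By Lemma~\ref{lem:divisor}, each seat goes to state $i$ with probability $\pi_i$, so the divisor solution is ex-ante proportional.

Independent Poisson signposts make the integrand vanish identically. We only need the integral to vanish, and our construction relies on this freedom.

\paragraph{Profiles.} A \emph{profile} is a sequence $G=(G_a)_{a\in\NN_0}$ of continuous distribution functions on $\RR_+$ with $G_a(0)=0$ and $G_a\geq G_{a+1}$. We set $G_{-1}=1$. Given $U$ uniform on $(0,1)$, a profile generates the signposts $s(a)=\min\{t:G_a(t)\geq U\}$ for one state. They are positive and have no atoms, and their counting function satisfies $\PP(N(t)>a)=G_a(t)$. Thus,
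\[
g(t):=\EE\, z^{N(t)}=1-w\sum_{a\geq0}G_a(t)z^a .
\]
The profile has \emph{width} $K$ if $G_a(t)=1$ whenever $a-t\leq-K\sqrt{1+t}$ and $G_a(t)=0$ whenever $a-t\geq K\sqrt{1+t}$. In this case, every realization satisfies
\begin{equation}\label{eq:tube}
|N(t)-t|\leq(K+1)\sqrt{1+t}\qquad\text{for all }t\geq0.
\end{equation}

\subsection{Truncation and Repair}\label{subsec:repair}

For a power series $u=\sum_au_az^a$, let $\|u\|_l=\sum_a(1+a)^l|u_a|$. These norms are submultiplicative. We measure the distance from Poisson behavior with the operator
\[
\calL=\partial_t+w,
\]
which annihilates $e^{-wt}$. In several variables, we write $\calL_i=\partial_{t_i}+w$ and use multi-index notation.

\begin{definition}\label{def:classes}
Let $m\in\NN$ and $\delta>0$. The following functions take values in power series and have coefficients of class $C^m$.
\begin{enumerate}[label=(\roman*)]
\item A function $g$ on $\RR_+$ is \emph{$(m,\delta)$-tame} if $\|\calL^jg(t)\|_l\leq\delta(1+t)^{1+l-j}$ for all $j,l\leq m$.
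\item A function $E$ on $\RR^S_+$, where $\emptyset\neq S\subseteq[n]$, is an \emph{$(m,\delta)$-kernel} if $E(0)=0$ and $\|\calL^\alpha E(t)\|_l\leq\delta(1+|t|)^{m/2+l-|\alpha|}$ for all $|\alpha|,l\leq m$.
\item A function $W$ on $\calP$, extended to $\RR^n_+\setminus\{0\}$ by $W(t)=W(t/|t|)$, is \emph{$(m,\delta)$-small} if $W=w^m\widetilde W$ with $\|\partial^\alpha\widetilde W(\pi)\|_m\leq\delta$ for all $\pi\in\calP$ and $|\alpha|\leq m$.
\end{enumerate}
In (i) and (ii), we also require that each fixed coefficient and its derivatives up to order $m$ decay exponentially at infinity.
\end{definition}

The last requirement only serves to justify differentiation under the integral sign and integration by parts. Note that an $(m,\delta)$-small function is $(m',C\delta)$-small for $m'\leq m$, where $C$ depends only on $m$.

We need three lemmas, which are proved in Appendix~\ref{app:sqrt}. The first one gives a profile of finite width with the same first $R-1$ moments as the Poisson distribution. Its last part leaves room for later perturbations.

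\begin{lemma}\label{lem:base}
For every $R\geq2$ there is a constant $C_R$ with the following property. For every $\delta\in(0,1]$ there is a profile $G$ of some finite width $K>R$ such that:
\begin{enumerate}[label=(\roman*)]
\item $g(t)=e^{-wt}+w^RE(t)$ for an $(R,\delta)$-kernel $E$ on $\RR_+$;
\item both $g(t)$ and $e^{-wt}$ are $(R,C_R)$-tame;
\item $G_a'(t)\geq\Po_t(a)/2$ and $G_{a-1}(t)-G_a(t)\geq\Po_t(a)/2$ whenever $a\in\NN_0$ and $|a-t|\leq R$.
\end{enumerate}
\end{lemma}

The second lemma turns matching moments into a small defect. Extracting a factor $w$ from a sequence spread over $\sqrt\lambda$ indices costs a factor $\sqrt\lambda$, which explains the exponent $m/2$ in Definition~\ref{def:classes}. Integrating along a ray converts this factor $w$ into a factor $1/\lambda$. Each matching moment thus gains $\lambda^{-1/2}$.

\begin{lemma}\label{lem:ray}
Let $r=(4n+5)m$, let $E$ be an $(r,\delta)$-kernel on $\RR^S_+$, and let $g_i$ be $(r,C_0)$-tame for each $i\notin S$. Then
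\[
\pi\mapsto\int_0^\infty w^rE(\lambda\pi_S)\prod_{i\notin S}g_i(\lambda\pi_i)\dl
\]
is $(m,C\delta)$-small, where $C$ depends only on $n$, $m$, and $C_0$.
\end{lemma}

The third lemma reproduces a small defect on one face of $\calP$ through local changes of the profile. A \emph{bump} for $G$ is a pair $(a,b)$, with $a\in\NN_0$ and $b\colon\RR_+\to\RR$, such that replacing $G_a$ by either $G_a+b$ or $G_a-b$ gives a profile of the same width.

\begin{lemma}\label{lem:lift}
Let $G$ be a profile from Lemma~\ref{lem:base}, let $2n+2\leq m\leq R/4$, and let $\emptyset\neq S\subseteq[n]$. Suppose that $W$ is $(m,\eta)$-small and vanishes at every $\pi$ whose support is a proper subset of $S$. Then there is an $(m,C\eta)$-kernel $E_S$ on $\RR^S_+$ such that:
\begin{enumerate}[label=(\roman*)]
\item $E_S(t)=0$ if some coordinate of $t$ is zero;
\item $\int_0^\infty w^mE_S(\lambda\pi_S)\dl=W(\pi)$ for every $\pi\in\calP$ supported in $S$;
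\item $w^mE_S(t)=\int\prod_{i\in S}\big(wz^{a_i}b_i(t_i)\big)\,d\nu_S$ for a signed measure $\nu_S$ on tuples $(a_i,b_i)_{i\in S}$ of bumps, of total variation at most $C\eta$.
\end{enumerate}
Here $C$ depends only on $n$ and $m$.
\end{lemma}

\subsection{Upper Bound on the Deviation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sqrt}]
Let $m_n=2n+2$ and $m_{k-1}=(4n+5)m_k$ for $k\in[n]$. Take the profile $G$ of Lemma~\ref{lem:base} with $R=m_0$ and a value $\delta$ to be chosen later. Until then, $C$ denotes constants that depend only on $n$. In particular, they do not depend on $\delta$ or on the width $K$.

If all states use $G$ independently, then $\EE\, z^{Z(t)}=\prod_ig(t_i)$. Let $W_0$ be the corresponding defect. We have
\[
\prod_{i=1}^ng(t_i)-e^{-w|t|}=\sum_{i=1}^nw^RE(t_i)\prod_{j<i}e^{-wt_j}\prod_{j>i}g(t_j),
\]
so $W_0$ is $(m_1,C\delta)$-small by Lemma~\ref{lem:ray}.

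\emph{Removing the defect face by face.} Let $k\in[n]$. Suppose that $W_{k-1}$ is $(m_k,C\delta)$-small and vanishes at all $\pi$ with fewer than $k$ non-zero entries, which is true for $k=1$. For each set $S$ of size $k$, apply Lemma~\ref{lem:lift} to $W_{k-1}$ with $m=m_k$ to obtain $E_S$ and $\nu_S$. Define
\[
W_k(\pi)=W_{k-1}(\pi)-\sum_{|S|=k}\int_0^\infty w^{m_k}E_S(\lambda\pi_S)\prod_{i\notin S}g(\lambda\pi_i)\dl .
\]
Let $\pi$ have at most $k$ non-zero entries. By Lemma~\ref{lem:lift}(i), the term of $S$ vanishes unless $S$ is the support of $\pi$. In that case it equals $W_{k-1}(\pi)$, by Lemma~\ref{lem:lift}(ii) and $g(0)=1$. Hence $W_k(\pi)=0$. If $k<n$, Lemma~\ref{lem:ray} shows that $W_k$ is $(m_{k+1},C\delta)$-small, and we can continue. We end with $W_n\equiv0$. Therefore, any signposts with
\begin{equation}\label{eq:target}
\EE\, z^{Z(t)}=\prod_{i=1}^ng(t_i)-\sum_{S\neq\emptyset}w^{m_{|S|}}E_S(t_S)\prod_{i\notin S}g(t_i)
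\end{equation}
have defect zero.

\emph{The lottery.} The total variations of the measures $\nu_S$ sum to at most $C\delta$. We fix $\delta$ so that this is at most one, which also fixes $K$ as a function of $n$. The method proceeds as follows.
\begin{enumerate}
\item Draw a set $S$ and bumps $(a_i,b_i)_{i\in S}$ according to $\sum_S|\nu_S|$. With the remaining probability, give every state the profile $G$ and go to step 3.
\item Draw $\xi\in\{-1,1\}^S$ uniformly, subject to $\prod_i\xi_i$ being opposite to the sign of $\nu_S$ at the drawn tuple. Give each state $i\in S$ the profile in which $G_{a_i}$ is replaced by $G_{a_i}-\xi_ib_i$. Give the other states the profile $G$.
\item Generate the signposts of the states from their profiles, using independent uniform variables, and output the divisor solution.
\end{enumerate}
Conditional on the first two steps, the generating function of $Z(t)$ is
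\[
\prod_{i\in S}\big(g(t_i)+\xi_iwz^{a_i}b_i(t_i)\big)\prod_{i\notin S}g(t_i).
\]
The product of the signs over any non-empty proper subset of $S$ has mean zero. Averaging over $\xi$ and then over step 1 thus gives \eqref{eq:target}, by Lemma~\ref{lem:lift}(iii). The signposts are positive, and every $p$ is tie-free because the signposts of different states are conditionally independent and have no atoms. The method is therefore ex-ante proportional by Section~\ref{subsec:gf}, and it is population-monotone by Lemma~\ref{lem:divisor}.

\emph{The deviation.} Let $x=F(p,H)$ and $\lambda=\lambda_H(\pi)$. Each $x_i$ lies between $N_i(\lambda\pi_i)$ and the left limit of $N_i$ at this point. All profiles have width $K$, so \eqref{eq:tube} gives $|x_i-\lambda\pi_i|\leq(K+1)\sqrt{1+\lambda\pi_i}$. Summing over $i$ yields $|H-\lambda|\leq n(K+1)\sqrt{1+\lambda}$. Hence $\lambda=\calO(H)$ and $|H-\lambda|=\calO(\sqrt H)$, with constants that depend only on $n$. Since $\pi_i\sqrt H\leq\sqrt{q_i}$, we conclude that
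\[
|x_i-q_i|\leq|x_i-\lambda\pi_i|+\pi_i|\lambda-H|\leq C_n\sqrt{1+q_i}.\qedhere
\]
\end{proof}

\subsection{Lower Bound on the Deviation}

The lower bound compares how long a very small state waits for its seats when it competes against one large state and against two.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sqrt}]
For $k,M\in\NN$, consider
\[
p=(M,kM,kM,1,\dots,1),\quad p'=(M,kM,1,1,\dots,1),\quad p''=(M,1,kM,1,\dots,1).
\]
Let $X_a,X'_a,X''_a\in\NN_0\cup\{\infty\}$ be the numbers of seats awarded before seat $(1,a)$ under these three vectors. Let $\phi(h)=\max\{H-h,0\}^2$ and
\[
\Gamma_a=\phi(2X'_a)+\phi(2X''_a)-2\phi(X_a).
\]
By ex-ante proportionality, each seat goes to a state with probability equal to its share. Hence
\begin{equation}\label{eq:gamma}
\lim_{M\to\infty}\EE\sum_a\Gamma_a=\frac{2}{k+1}\sum_{h\geq0}\phi(2h)-\frac{2}{2k+1}\sum_{h\geq0}\phi(h).
\end{equation}

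Suppose that all of the first $H$ seats under $p$ go to states $1$, $2$, and $3$. Fix $a$, and let $h=\min\{X_a,H\}$, $x=F(p,h)$, and $d=x_2-x_3$, where $x=0$ if $h=0$. Then $x_1\leq a$ and $|d|\leq2D$. When seat $(1,a)$ is awarded under $p'$, state $1$ has more than $x_1$ seats, so state $2$ has at least $x_2$ seats by population monotonicity. It follows that $2X'_a\geq2(a+x_2)\geq h+d$. In the same way, $2X''_a\geq h-d$. Since $\phi$ is non-increasing and $\phi(X_a)=\phi(h)$,
\[
\Gamma_a\leq\phi(h+d)+\phi(h-d)-2\phi(h)\leq2d^2\leq8D^2.
\]
The event we excluded has probability tending to zero as $M\to\infty$, and $\sum_a\Gamma_a\leq2H^3$ always holds. Moreover, $\Gamma_a\leq0$ unless $\min\{X'_a,X''_a\}<H/2$, and the expected number of such indices $a$ is at most $(H+1)/(k+1)$. Thus \eqref{eq:gamma} is at most $8D^2(H+1)/(k+1)$. Multiplying by $k$ and letting $k\to\infty$ gives
\[
8D^2(H+1)\geq\sum_{h\geq0}(-1)^h\phi(h)=\frac{H(H+1)}2,
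\]
that is, $D\geq\sqrt H/4$.
\end{proof}

\section{A Sharp Threshold for Small States}\label{sec:threshold}

The preceding proof uses a state whose quota is close to zero. It is natural to ask what can be gained by giving up ex-ante proportionality on such instances. Let $\calI(\eps,H_0)$ be the set of instances with $H\geq H_0$ and $q_i\geq\eps$ for all $i$, and recall that $\eps_n=1/2-1/n$.

\begin{theorem}\label{thm:threshold}
Let $n\geq3$.
\begin{enumerate}[label=(\roman*)]
\item There is a population-monotone method that has deviation less than $3n/2$ on all instances and is ex-ante proportional on every instance with
\begin{equation}\label{eq:domain}
\pi_i\Big(H+1-\frac n2\Big)\geq\eps_n\qquad\text{for all }i\in[n].
\end{equation}
For every $\eps>\eps_n$, this includes $\calI(\eps,H_0)$ when $H_0$ is large enough.
\item Let $\eps<\eps_n$ and $H_0\in\NN$. No population-monotone method is ex-ante proportional on $\calI(\eps,H_0)$ and has deviation $o(\sqrt H)$ on $\calI(\eps,H_0)$.
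\end{enumerate}
\end{theorem}

Condition \eqref{eq:domain} also holds, for every house size, when all quotas are at least $1-2/n$. Indeed, then $H\geq n-2$ and thus $H+1-n/2\geq H/2$.

\subsection{Above the Threshold}\label{subsec:above}

Let $X=\{v\in\RR^n:\sum_iv_i=0\}$. We draw $V$ uniformly from $\{v\in X:v_i-v_j\leq1\text{ for all }i,j\}$ and output the divisor solution with signposts
\[
s_i(a)=\max\big\{0,\;a+\tfrac12+V_i\big\}.
\]
For $V=0$, this is the Webster method.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Population monotonicity follows from Lemma~\ref{lem:divisor}. For $\pi\in\calP\cap\RR^n_{++}$, let
\[
\textstyle Q_\pi=\big\{u-\pi\sum_ju_j:u\in[-\frac12,\frac12]^n\big\}\subseteq X .
\]
This set is symmetric about the origin, and every $c\in Q_\pi$ satisfies
\begin{equation}\label{eq:zonotope}
|c_i|\leq\tfrac12(1-\pi_i)+\tfrac12(n-1)\pi_i=\tfrac12+\tfrac12(n-2)\pi_i .
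\end{equation}
For $\pi=(1/n,\dots,1/n)$, it is the set from which $V$ is drawn. Hence $\EE(V)=0$ and $|V_i|\leq1-1/n$.

We first allow negative seat numbers. For $v\in X$ and $y\in\ZZ^n$ with sum $H$, we have $q-v-y\in Q_\pi$ if and only if there is $\lambda\in\RR$ with
\begin{equation}\label{eq:round}
|\lambda\pi_i-v_i-y_i|\leq\tfrac12\qquad\text{for all }i .
\end{equation}
Such a vector $y$ exists for every $v$, because the possible sums of the roundings of $\lambda\pi-v$ run through all integers as $\lambda$ increases. It is unique unless two coordinates of $\lambda\pi-v$ are half-integers for the same $\lambda$, which happens only for a null set of vectors $v$. So every $Q_\pi$ is a fundamental domain for the lattice $X\cap\ZZ^n$, and in particular $V$ is uniform modulo this lattice. Let $Y$ be the vector $y$ for $v=V$. Then $q-V-Y$ lies in $Q_\pi$ and is uniform modulo the lattice, so it is uniform on $Q_\pi$. By symmetry, $\EE(Y)=q$.

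Now assume \eqref{eq:domain}. By \eqref{eq:zonotope}, almost surely
\[
Y_i>q_i-\big(1-\tfrac1n\big)-\tfrac12-\tfrac12(n-2)\pi_i\geq-1,
\]
so $Y\geq0$. For the largest $\lambda$ satisfying \eqref{eq:round}, one of the differences equals $1/2$, and summing over $i$ gives $\lambda\geq H+1-n/2>0$. Therefore $s_i(a)\leq\lambda\pi_i$ for $a<Y_i$, and $s_i(a)\geq\lambda\pi_i$ for $a\geq Y_i$. Positive values are almost surely distinct, so $F(p,H)=Y$. This proves ex-ante proportionality. The claim about $\calI(\eps,H_0)$ holds because the left-hand side of \eqref{eq:domain} equals $q_i(1-\frac{n-2}{2H})$.

Finally, on any instance, $x=F(p,H)$ and $\lambda=\lambda_H(\pi)$ satisfy $|x_i-\lambda\pi_i|\leq3/2$ for all $i$. Thus $x-q\in3Q_\pi$, and \eqref{eq:zonotope} gives $|x_i-q_i|<3n/2$.
\end{proof}

\subsection{Below the Threshold}\label{subsec:below}

Increasing $\eps$ only shrinks $\calI(\eps,H_0)$, so we may assume $0<\eps<\eps_n$. Suppose, for a contradiction, that $F$ is population-monotone and that, on $\calI(\eps,H_0)$, it is ex-ante proportional with deviation at most $D(H)=o(\sqrt H)$. We may take $D$ non-decreasing. The next two lemmas hold under these assumptions and are proved in Appendix~\ref{app:threshold}. The first one says that $F$ is a random divisor solution up to tie-breaking.

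\begin{lemma}\label{lem:structure}
There are random signposts and a deterministic, non-decreasing function $\gamma\geq1$ with $\gamma(t)=o(\sqrt t)$ such that, almost surely:
\begin{enumerate}[label=(\roman*)]
\item $|N_i(t)-t|\leq\gamma(t)$ for all $i\in[n]$ and $t\geq0$;
\item for every $p\in\NN^n$, $F$ awards each seat before all seats of strictly larger value.
\end{enumerate}
\end{lemma}

Let $\Omega=(\eps,\infty)^n$, and let $e(t)=Z(t)-|t|$ be the total rounding error at $t$.

\begin{lemma}\label{lem:moments}
For each $m\in\{0,\dots,n-1\}$, the moment $\mu_m(t)=\EE(e(t)^m)$ is constant on $\Omega$.
\end{lemma}

Although ex-ante proportionality is assumed only for large houses, the conclusion also covers points where all coordinates are close to $\eps$. The reason is that each term of a moment of order less than $n$ omits some state, and we are free to make that state very large.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
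We first show that $\mu_1\leq0$. Fix a state $i$, a number $t>\eps$, and a rational $t'>t$. Consider an instance with $q_i=t'$ and all other quotas equal. If $H$ is large, the instance belongs to $\calI(\eps,H_0)$, and Lemma~\ref{lem:structure}(i) gives $Z(\frac t{t'}q)<H$. By Lemma~\ref{lem:structure}(ii), all seats counted by $Z(\frac t{t'}q)$ are awarded, so state $i$ receives at least $N_i(t)$ seats. Hence $\EE(N_i(t))\leq t'$. Letting $t'\downarrow t$ and summing over the states gives $\mu_1\leq0$.

By Lemma~\ref{lem:moments}, there is a polynomial $\Theta$ with $\EE\binom{Z(t)}{n-1}=\Theta(|t|)$ for all $t\in\Omega$. Expanding $\prod_{j=0}^{n-2}(|t|+e(t)-j)$ gives
\[
(n-1)!\,\Theta(\tau)=\tau^{n-1}+(n-1)\Big(\mu_1-\frac{n-2}2\Big)\tau^{n-2}+\text{lower-order terms}.
\]
Now take the mixed forward difference of $\binom{Z(t)}{n-1}$ in the coordinates $1,\dots,n-2$, with step $\eta>0$ in each. Increasing $t_i$ by $\eta$ adds a block of seats of state $i$. By inclusion--exclusion, the mixed difference counts the sets of $n-1$ seats, old or added, that meet each of these $n-2$ blocks. It is therefore non-negative. Taking expectations, dividing by $\eta^{n-2}$, and letting $\eta\to0$, we obtain
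\[
0\leq\Theta^{(n-2)}(\tau)=\tau+\mu_1-\frac{n-2}2\qquad\text{for all }\tau>n\eps .
\]
Since $\mu_1\leq0$, this gives $\eps\geq(n-2)/(2n)=\eps_n$, a contradiction.
\end{proof}

\section{Discussion}

For a fixed number $n\geq 3$ of states, population monotonicity and ex-ante proportionality at the exact house size cost a deviation of order $\sqrt H$. In large houses, this cost is caused by the instances in which some quota is below roughly $1/2-1/n$. On the other instances, a shifted Webster method is exactly unbiased and has bounded deviation.

Some questions are not settled here. Our constant $C_n$ is large and not explicit, so Theorem~\ref{thm:sqrt} does not yield a practical rule, and we do not know the right dependence on $n$. Theorem~\ref{thm:threshold} does not cover $\eps=\eps_n$, and its second part gives a deviation of order $\sqrt H$ for infinitely many house sizes rather than for all of them. Finally, both lower bounds compare instances with different house sizes. They do not apply as they stand if the population paradox is excluded only at a fixed house size.

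\appendix

\section{Proofs Deferred from Section~\ref{sec:sqrt}}\label{app:sqrt}

Throughout this appendix, $\rho$ is a fixed smooth non-decreasing function with $\rho=0$ on $(-\infty,1]$ and $\rho=1$ on $[2,\infty)$.

\subsection{Proof of Lemma~\ref{lem:base}}

Let $\sigma=\sqrt{1+t}$ and $y=y(t,a)=(a-t)/\sigma$. We work with functions $u(t,a)$ on $\RR_+\times\ZZ$, on which $w$ acts by $(wu)(t,a)=u(t,a)-u(t,a-1)$. Those that vanish for $a<0$ are identified with power series.

The construction depends on a large integer $M$. We write $u=o[d]$ if, for all $j,l\in\NN_0$,
\[
\sup_{t\geq0}\;\sigma^{2j-d}\sum_a(1+|y|)^l\,|\calL^ju(t,a)|\longrightarrow0\qquad\text{as }M\to\infty .
\]
All other $o(\cdot)$ terms also refer to $M\to\infty$ and are uniform in $t$. Constants do not depend on $M$.

We will use that every smooth function $f$ that is bounded together with each of its derivatives satisfies
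\begin{equation}\label{eq:smooth}
|w^k\calL^jf(y)|\leq C\sigma^{-k-2j}(1+|y|)^j,
\end{equation}
where $C$ depends only on $j$, $k$, and finitely many of these bounds. To see this, treat $a$ as a real variable. Then $\partial_ay=1/\sigma$ and $(\partial_t+\partial_a)y=-y/(2\sigma^2)$, which gives \eqref{eq:smooth} with $\partial_a$ in place of $w$ and $\partial_t+\partial_a$ in place of $\calL$. The claim follows because $\calL=(\partial_t+\partial_a)+(w-\partial_a)$ and
\[
wu(a)=\int_0^1\partial_au(a-s)\,ds,\qquad(w-\partial_a)u(a)=-\int_0^1(1-s)\,\partial_a^2u(a-s)\,ds .
\]

\paragraph{Cutting the tails.} Let $T(t,a)=\sum_{b>a}\Po_t(b)$, so that $T=1$ for $a<0$. Then $\partial_tT=\Po_t=-wT$, and hence $\calL T=0$. Define
\[
u_0=-T\rho(y/M)+(1-T)\rho(-y/M),
\]
which vanishes for $a<0$. For $a\geq0$, the quantity $y$ is increasing in $a$ and decreasing in $t$. It follows that $T+u_0$ is a profile of width $2M$. It agrees with $T$ where $|y|\leq M$.

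We claim that $u_0=o[1]$. The product rule $\calL(uv)=(\calL u)v+u(\calL v)-(wu)(wv)$ gives
\[
\calL^j(Tv)=\sum_{k=0}^j(-1)^k\binom jk(w^kT)\,(w^k\calL^{j-k}v),
\]
and the same holds with $1-T$ in place of $T$. For $v=\rho(\pm y/M)$, the last factor vanishes unless $\pm y\geq M-j$, and it is at most $C\sigma^{k-2j}(1+|y|)^j$ by \eqref{eq:smooth}. It thus suffices to show, for all $l$ and all $k\geq1$, that
\begin{gather*}
\sum_{y\geq M-j}(1+|y|)^l\,T+\sum_{y\leq j-M}(1+|y|)^l(1-T)=o(\sigma),\\
\sum_{|y|\geq M-j}(1+|y|)^l\,|w^{k-1}\Po_t|=o(\sigma^{1-k}),
\end{gather*}
where the sums are over $a$. Each moment of $|y|$ under $\Po_t$ is bounded uniformly in $t$. The first estimate follows from this by Markov's inequality, and the second follows for $t\leq1$ by the triangle inequality. For $t\geq1$, we use the Cauchy--Schwarz inequality and the classical identity
\[
\sum_{a\geq0}\frac{(w^k\Po_t)(a)^2}{\Po_t(a)}=\frac{k!}{t^k}.
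\]
It is obtained by applying $\partial_r^k\partial_s^k$ at $r=s=t$ to $\sum_a\Po_r(a)\Po_s(a)/\Po_t(a)=e^{(r-t)(s-t)/t}$. This proves the claim.

\paragraph{Restoring the moments.} Let $B$ be smooth, positive on $(0,2)$, and zero elsewhere. Put $\beta=B(y)/\sum_aB(y)$. The denominator is at least a constant times $\sigma$, and its $j$-th derivative is $\sum_a\calL^jB(y)=\calO(\sigma^{1-2j})$. Hence $\sum_a\beta=1$, the function $\beta$ is supported in $0<y<2$, and
\begin{equation}\label{eq:beta}
|w^k\calL^j\beta|\leq C\sigma^{-1-k-2j}.
\end{equation}
For $k\geq0$, define recursively
\[
c_k(t)=\sum_au_k(t,a),\qquad v_k=u_k-c_k\beta,\qquad u_{k+1}(t,a)=\sum_{b\leq a}v_k(t,b).
\]
We show by induction that $u_k=o[k+1]$. If this holds for $k$, then
\begin{equation}\label{eq:ck}
c_k^{(j)}=\sum_a\calL^ju_k=o(\sigma^{k+1-2j}),
\end{equation}
and so $v_k=o[k+1]$. The sequence $\calL^jv_k$ sums to zero, which gives
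\[
\calL^ju_{k+1}(t,a)=\sum_{b\leq a}\calL^jv_k(t,b)=-\sum_{b>a}\calL^jv_k(t,b).
\]
We use the first expression for $a<t$ and the second for $a\geq t$. An index $b$ then contributes to at most $|b-t|+1\leq\sigma(1+|y(t,b)|)$ indices $a$, all of which satisfy $|y(t,a)|\leq|y(t,b)|$. Thus $u_{k+1}=o[k+2]$.

Now let
\[
\chi=\sum_{k=0}^{R-2}c_k\,w^k\beta,\qquad G=T+u_0-\chi=T+w^{R-1}u_{R-1},
\]
and write $G_a(t)=G(t,a)$. Then $g=e^{-wt}+w^RE$ with $E=-u_{R-1}=o[R]$. Also, $G-T=o[1]$ by \eqref{eq:beta} and \eqref{eq:ck}. Since $1+a\leq(1+t)(1+|y|)$ and $\|e^{-wt}\|_l=\calO((1+t)^l)$, the norm bounds in (i) and (ii) hold for large $M$. Each coefficient of $g$ vanishes for large $t$, and each coefficient of $E$ is a finite combination of coefficients of $g-e^{-wt}$. This gives the required exponential decay.

For $t\leq1$, the function $u_0$ is supported in $a\geq M$, where $T(t,a)=\calO(t^{M})$ as $t\to0$. Hence all $u_k$ and $c_k$ vanish to order at least $M$ at $t=0$. In particular, $E(0)=0$ and $G_a(0)=0$ for $a\geq0$.

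\paragraph{Monotonicity.} The function $\chi$ is supported in $0<y<R$. Where $|y|>R+1$, we have $\partial_t\chi=w\chi=0$, so $G$ inherits both monotonicity properties from $T+u_0$. Now let $|y|\leq R+1$, $a\geq0$, and $M\geq2R+5$. Then
\[
G'_a(t)=\Po_t(a)-\partial_t\chi,\qquad G_{a-1}(t)-G_a(t)=\Po_t(a)+w\chi .
\]
If $t\geq1$, Stirling's formula gives $\Po_t(a)\geq c/\sigma$ for some $c=c(R)>0$, whereas $\partial_t\chi$ and $w\chi$ are $o(1/\sigma)$ by \eqref{eq:beta} and \eqref{eq:ck}. If $t\leq1$, then $a\leq2R+3$ and $\Po_t(a)\geq c\,t^{2R+3}$. In this case, Taylor's theorem and \eqref{eq:ck} show that $c_k$ and $c_k'$ are $o(t^{2R+3})$, and hence so are $\partial_t\chi$ and $w\chi$. For large $M$, both right-hand sides are therefore at least $\Po_t(a)/2$. Thus $G$ is a profile of width $K=2M$ that satisfies (iii).\qed

\subsection{Proof of Lemma~\ref{lem:ray}}

Let $\Phi(t)=E(t_S)\prod_{i\notin S}g_i(t_i)$. The function in the statement is $w^m\widetilde W$, where $\widetilde W(p)=\int_0^\infty w^{r-m}\Phi(\lambda p)\dl$ is homogeneous of degree zero. Fix $\pi\in\calP$ and $|\alpha|\leq m$, and let $\Psi(\lambda)=(\partial^\alpha\Phi)(\lambda\pi)$. Then
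\[
\partial^\alpha\widetilde W(\pi)=\int_0^\infty\lambda^{|\alpha|-1}w^{r-m}\Psi(\lambda)\,d\lambda .
\]
We split this integral with the weights $1-\rho(\lambda)$ and $\rho(\lambda)$. The first part is supported in $\lambda\leq2$ and has norm at most $C\delta$. For $\alpha=0$, this uses $\|\Psi(\lambda)\|_m\leq C\delta\lambda$, which follows from $\Phi(0)=0$.

For the second part, we claim that
\begin{equation}\label{eq:gain}
\|(\partial_\lambda+w)^j\Psi(\lambda)\|_m\leq C\delta\,\lambda^{r/2+2nm-j}\qquad\text{for }\lambda\geq1\text{ and }j\leq r-m .
\end{equation}
Since $|\pi|=1$, the operator $\partial_\lambda+w$ acts along the ray as $\sum_i\pi_i\calL_i$. Moreover, $\partial^\alpha=\prod_i(\calL_i-w)^{\alpha_i}$. The left-hand side of \eqref{eq:gain} is thus at most a constant times a sum of terms $\pi^\beta\|\calL^{\beta+\alpha'}\Phi(\lambda\pi)\|_m$ with $|\beta|=j$ and $\alpha'\leq\alpha$. By submultiplicativity, each term is at most
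\[
C\delta\,\pi^\beta\,(1+\lambda|\pi_S|)^{r/2+m-|\beta_S|}\prod_{i\notin S}(1+\lambda\pi_i)^{1+m-\beta_i}.
\]
We have $\pi_i/(1+\lambda|\pi_S|)\leq1/\lambda$ for $i\in S$ and $\pi_i/(1+\lambda\pi_i)\leq1/\lambda$ for $i\notin S$. This proves \eqref{eq:gain}.

Writing $w=(\partial_\lambda+w)-\partial_\lambda$ and integrating by parts, the second part becomes
\[
\sum_{j=0}^{r-m}\binom{r-m}j\int_1^\infty\big(\rho(\lambda)\lambda^{|\alpha|-1}\big)^{(r-m-j)}\,(\partial_\lambda+w)^j\Psi(\lambda)\,d\lambda .
\]
By \eqref{eq:gain}, each integrand has norm at most $C\delta\lambda^{(2n+2)m-r/2-1}=C\delta\lambda^{-1-m/2}$. Hence $\|\partial^\alpha\widetilde W(\pi)\|_m\leq C\delta$.\qed

\subsection{Proof of Lemma~\ref{lem:lift}}

Let $k=|S|$ and $W=w^m\sum_h\widetilde W_hz^h$, and view $\RR^S_+$ as a face of $\RR^n_+$. Fix a smooth function $B_0$ with support in $(0,1)$ and integral one. Define
\[
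E_S(t)=\sum_{h\geq0}|t|\,B_0(|t|-h-2n)\,\widetilde W_h(t)\,z^h,\qquad E_S(0)=0 .
\]
Property (i) follows from the assumption on $W$. Property (ii) holds because $\widetilde W_h$ is constant along rays. At each $t$, at most one index $h$ contributes, and it satisfies $h+2n<|t|<h+2n+1$. The derivatives of $\widetilde W_h$ up to order $m$ are at most $\eta(1+h)^{-m}$ on $\calP$, and by homogeneity also wherever $|t|\geq1$. Therefore
\begin{equation}\label{eq:liftbound}
\|\partial^\alpha E_S(t)\|_l\leq C\eta\,(1+|t|)^{l+1-m}\qquad\text{for }|\alpha|,l\leq m .
\end{equation}
The same bound follows for $\calL^\alpha E_S$. Since $1-m\leq m/2-|\alpha|$ and each coefficient has compact support, $E_S$ is an $(m,C\eta)$-kernel. It remains to prove (iii).

\paragraph{A supply of bumps.} For $d\in\NN_0$, let $I_d=[\max\{d-1,0\},\,d+1]$. Call $a\in\NN_0$ \emph{suitable} for $d$ if $a=0$ in the case $d\leq1$, and if $|a-d|\leq2m$ in the case $d\geq2$. We claim that there is $\kappa=\kappa(m)>0$ such that $(a,b)$ is a bump whenever $a$ is suitable for $d$ and $b$ is $\kappa/(1+d)$-Lipschitz and vanishes outside the interior of $I_d$.

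On $I_d$, both $a$ and $a+1$ are within $2m+2\leq R$ of $t$. So the width is unaffected, and by Lemma~\ref{lem:base}(iii) it suffices that
\[
|b'(t)|\leq\tfrac12\Po_t(a),\qquad|b(t)|\leq\tfrac12\min\{\Po_t(a),\Po_t(a+1)\}.
\]
For $d\leq1$ and small $\kappa$, this follows from $|b(t)|\leq\kappa t$, $\Po_t(0)=e^{-t}$, and $\Po_t(1)=te^{-t}$. For $d\geq2$, we have $t\geq1$, and both probabilities are at least $c(m)/\sqrt d$ by Stirling's formula. This proves the claim.

\paragraph{The decomposition.} Let $\zeta$ be smooth with support in $(-1,1)$ and $\sum_{d\in\ZZ}\zeta(t-d)=1$. For $c\in\NN_0$ and $d\in\NN_0^S$, let $\phi_{c,d}(t)$ be the coefficient of $z^c$ in $w^{m-k}E_S(t)$, multiplied by $\prod_{i\in S}\zeta(t_i-d_i)$. Then
\[
w^mE_S=\sum_{c,d}w^kz^c\phi_{c,d}.
\]
Suppose that $\phi_{c,d}(t)\neq0$ for some $t$. Then $|t|>2n$, so some $d_i$ is at least $2$. Moreover, $|t|$ is within $m$ of $c$, so the sum of the entries $d_i\geq2$ is within $m+2n\leq2m$ of $c$. By adjusting these entries and setting the others to zero, we can write $c=\sum_{i\in S}a_i$ with each $a_i$ suitable for $d_i$. Thus $w^kz^c=\prod_{i\in S}wz^{a_i}$.

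By (i), the function $\phi_{c,d}$ vanishes on the boundary of the box $\prod_iI_{d_i}$. For $I=[u,v]$ and $s\in I$, define the tent function
\[
\Lambda_{I,s}(t)=\frac{(\min\{s,t\}-u)(v-\max\{s,t\})}{v-u}\qquad(t\in I),
\]
extended by zero. It is $1$-Lipschitz, and every $C^2$ function $f$ with $f(u)=f(v)=0$ satisfies $f(t)=-\int_I\Lambda_{I,s}(t)f''(s)\,ds$ on $I$. Applying this in each variable gives
\[
\phi_{c,d}(t)=(-1)^k\int\prod_{i\in S}\Lambda_{I_{d_i},s_i}(t_i)\;\Big(\prod_{i\in S}\partial_i^2\Big)\phi_{c,d}(s)\,ds ,
\]
where the integral is over the box. Each pair $\big(a_i,\frac{\kappa}{1+d_i}\Lambda_{I_{d_i},s_i}\big)$ is a bump, so we obtain a representation as in (iii). By \eqref{eq:liftbound} and $2k\leq m$, the pair $(c,d)$ contributes total variation at most $C\eta(1+c)^{k+1-m}$. For each $c$, at most $C(1+c)^{k-1}$ vectors $d$ contribute. Since $m\geq2n+2$, the total variation is at most $C\eta\sum_c(1+c)^{2k-m}\leq C'\eta$.\qed

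\section{Proofs Deferred from Section~\ref{sec:threshold}}\label{app:threshold}

\subsection{Proof of Lemma~\ref{lem:structure}}

Fix a realization that is population-monotone and satisfies the deviation bound. For every $p$, each seat is eventually awarded, because $q_i-D(H)\to\infty$. For seats $\alpha=(i,a)$ and $\beta=(j,b)$ with $i\neq j$, let
\[
\theta(\alpha,\beta)=\inf\{p_i/p_j:\alpha\text{ precedes }\beta\text{ under }p\}\in[0,\infty].
\]
If $\alpha$ precedes $\beta$ under $p$ and $p'_i/p'_j\geq p_i/p_j$, then $\alpha$ also precedes $\beta$ under $p'$. Otherwise, the house sizes at which $\alpha$ is awarded under $p$ and $\beta$ is awarded under $p'$ would violate population monotonicity. Hence $\alpha$ comes first if $p_i/p_j>\theta(\alpha,\beta)$, and $\beta$ comes first if $p_i/p_j<\theta(\alpha,\beta)$. In particular, $\theta(\beta,\alpha)=1/\theta(\alpha,\beta)$.

For seats $\alpha,\beta,\beta'$ of three distinct states, the two population ratios involved can be chosen independently. Transitivity therefore gives
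\begin{equation}\label{eq:triangle}
\theta(\alpha,\beta')\leq\theta(\alpha,\beta)\,\theta(\beta,\beta')
\end{equation}
whenever both factors are finite. If in addition $\theta(\beta,\beta')>0$, exchanging $\beta$ and $\beta'$ shows that equality holds.

Let $d=d(b)=\lceil D(2nb)\rceil+1=o(\sqrt b)$. Let $b\geq H_0$ be large enough that $d\leq b/4$, and let $0\leq a\leq2b$. Consider the instance with $p_i=a+d$, $p_j=b-d$, all other populations equal to $b$, and $H=|p|\leq2nb$. It has $q=p$ and belongs to $\calI(\eps,H_0)$. By the deviation bound, seat $(i,a)$ is awarded and seat $(j,b)$ is not. So $\theta((i,a),(j,b))\leq(a+d)/(b-d)$. Changing the sign of $d$ gives the lower bound $(a-d)/(b+d)$, which is trivial if $a\leq d$. Consequently,
\begin{equation}\label{eq:theta}
\big|b\,\theta((i,a),(j,b))-a\big|\leq4d(b).
\end{equation}

We now use the reference seats $\beta_k=(j_k,2^k)$, where $j_k$ cycles through the states $1,2,3$. By \eqref{eq:theta}, $2\theta(\beta_k,\beta_{k+1})=1+o(2^{-k/2})$. For all $k$ beyond a deterministic $k_0$, we can thus define
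\[
r_k=2^k\prod_{l\geq k}2\theta(\beta_l,\beta_{l+1})=2^k\big(1+o(2^{-k/2})\big),
\]
where the error bounds are deterministic. Then $\theta(\beta_k,\beta_{k+1})=r_k/r_{k+1}$, and the equality case of \eqref{eq:triangle} gives $\theta(\beta_k,\beta_{k+2})=r_k/r_{k+2}$. Define
\[
s_i(a)=r_k\,\theta((i,a),\beta_k)\qquad\text{for any $k\geq k_0$ with $2^k\geq a$ and $j_k\neq i$.}
\]
Consecutive admissible indices $k$ differ by one or two, so the equality case of \eqref{eq:triangle} shows that this does not depend on $k$. These signposts are measurable and non-decreasing in $a$. For the smallest admissible $k$, we have $2^k=\calO(1+a)$. Then \eqref{eq:theta} bounds $|s_i(a)-a|$ by a deterministic function that is $o(\sqrt a)$, which gives (i).

For (ii), suppose that $s_i(a)/p_i<s_j(b)/p_j$. If $i=j$, then $a<b$ and there is nothing to prove. Otherwise, choose a large $k$ with $j_k\notin\{i,j\}$. Since $s_j(b)>0$, inequality \eqref{eq:triangle} with $\beta_k$ as the middle seat gives $\theta((i,a),(j,b))\leq s_i(a)/s_j(b)<p_i/p_j$. Hence $(i,a)$ precedes $(j,b)$.\qed

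\subsection{Proof of Lemma~\ref{lem:moments}}

\paragraph{An identity along rays.} Let $h>\max\{H_0,n\gamma(0)\}$, so that $\lambda_h>0$. Consider the open convex cone
\[
U_h=\{p\in\RR^n_{++}:(h-1)p_i>\eps|p|\text{ for all }i\}.
\]
At integer points of $U_h$, the method $F$ gives the $h$-th seat to state $i$ with probability $p_i/|p|$. Let $p\in U_h$ be tie-free, and approximate its direction by integer points. By Lemma~\ref{lem:structure}(ii), the recipient of the $h$-th seat under $F$ at these points converges almost surely to its recipient under the divisor solution at $p$. Lemma~\ref{lem:divisor} now shows that the locally Lipschitz function $\ell_h(p)+\log|p|$ has gradient zero almost everywhere on $U_h$. It is therefore constant on $U_h$.

Since $U_h\subseteq U_{h+1}$, it follows that
\begin{equation}\label{eq:rayid}
\int_0^\infty\PP(Z(\lambda p)=h)\dl=\EE\log\frac{\lambda_{h+1}(p)}{\lambda_h(p)}\quad\text{does not depend on }p\in U_h .
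\end{equation}
This quantity is finite by Lemma~\ref{lem:structure}(i).

\paragraph{Isolating one moment.} We proceed by induction on $m$, the case $m=0$ being trivial. Let $1\leq m\leq n-1$ and suppose that $\mu_0,\dots,\mu_{m-1}$ are constant on $\Omega$. Let $m'$ be the largest even integer below $m$. Since $m-m'\leq2$,
\begin{equation}\label{eq:sublinear}
\EE|e(t)|^m\leq\big(n\gamma(|t|)\big)^2\mu_{m'}=o(|t|)\qquad\text{as }|t|\to\infty\text{ in }\Omega .
\end{equation}
Fix a state $j$. For $t\in\Omega$, let $t^H$ be obtained from $t$ by replacing $t_j$ with $H$. We claim that, for all $t,u\in\Omega$ and every smooth $\psi$ with compact support in $(1,\infty)$,
\begin{equation}\label{eq:limit}
\lim_{H\to\infty}\int_1^\infty\psi^{(m)}(\lambda)\big(\mu_m(\lambda t^H)-\mu_m(\lambda u^H)\big)\dl=0 .
\end{equation}

For large $H$, both $t^H$ and $u^H$ lie in $U_h$ whenever $\psi(h/H)\neq0$. By \eqref{eq:rayid}, the integral $\int_0^\infty\EE\,\psi(Z(\lambda t^H)/H)\dl$ is thus unchanged when $t$ is replaced by $u$. Write $\tau=|t^H|/H=1+\calO(1/H)$ and $e=e(\lambda t^H)$. Taylor's formula gives
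\[
\psi\Big(\frac{Z(\lambda t^H)}H\Big)=\sum_{k=0}^m\frac{\psi^{(k)}(\lambda\tau)}{k!}\Big(\frac eH\Big)^k+\Big(\frac eH\Big)^{m+1}\omega\Big(\lambda\tau,\frac eH\Big),
\]
where $\omega$ is bounded and Lipschitz. By Lemma~\ref{lem:structure}(i), for large $H$ all terms vanish unless $\lambda$ lies in a fixed compact subset of $(1,\infty)$. We take expectations, integrate against $d\lambda/\lambda$, and compare $t$ with $u$ term by term.
\begin{itemize}
\item The terms with $k<m$ agree, because $\mu_k$ is constant and $\int\psi^{(k)}(\lambda\tau)\dl$ does not depend on $\tau$.
\item In the term with $k=m$, replacing $\tau$ by $1$ causes an error $o(H^{-m})$, by \eqref{eq:sublinear}.
\item The difference $e(\lambda t^H)-e(\lambda u^H)$ does not involve state $j$, so it is bounded independently of $H$. Since $|e|=\calO(H)$, the two remainders differ by $\calO(H^{-m-1}(1+|e|)^m)$. This has expectation $o(H^{-m})$, again by \eqref{eq:sublinear}.
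\end{itemize}
Multiplying by $H^m$ proves \eqref{eq:limit}.

\paragraph{Removing the large state.} For $t,u\in\Omega$ and $S\subseteq[n]$, define the mixed difference
\[
\Delta_S(t,u)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\mu_m(u_A,t_{[n]\setminus A}).
\]
We show by downward induction on $|S|$ that $\Delta_S\equiv0$ for every non-empty $S$. This holds for $S=[n]$, because each monomial of $\big(\sum_i(N_i(t_i)-t_i)\big)^m$ involves at most $m<n$ states.

Let $\emptyset\neq S\neq[n]$, pick $j\notin S$, and let $f(\lambda)=\Delta_S(\lambda t,\lambda u)$ for $\lambda\geq1$. Since $\Delta_{S\cup\{j\}}\equiv0$, the function $f$ does not change when $t_j$ is replaced by $H$. After this replacement, $f$ is a signed sum of differences of the form in \eqref{eq:limit}. Hence
\[
\int_1^\infty\psi^{(m)}(\lambda)\,\frac{f(\lambda)}\lambda\,d\lambda=0
\]
for every smooth $\psi$ with compact support in $(1,\infty)$. Thus $f(\lambda)/\lambda$ agrees almost everywhere with a polynomial. It tends to zero by \eqref{eq:sublinear}, so this polynomial is zero. The function $f$ is right-continuous, because each $N_i$ is right-continuous and obeys the deterministic bound of Lemma~\ref{lem:structure}(i). Therefore $\Delta_S(t,u)=f(1)=0$.

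For $|S|=1$, this says that $\mu_m$ does not depend on any coordinate, which completes the induction.\qed

\end{document}
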